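\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vech}{vech}
\def\cA{\mathcal A}\def\cB{\mathcal B}\def\cC{\mathcal C}
\def\cF{\mathcal F}\def\cK{\mathcal K}

\title{A Short Proof of the Convergence Rates for Large Volatility Matrix Prediction under the Factor SV-It\^o Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Kim, Song, and Wang on the SV-POET predictor of a large volatility matrix.
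The proof rests on two observations.
First, the square root of the usual quasi-likelihood rate already gives the full prediction rate, and it follows from one global inequality, whether or not the parameter is identifiable.
Second, the Nystr\"om identity controls the entries of the principal orthogonal complement without any comparison of sample and population eigenvectors.
The argument needs weaker spectral conditions and removes one term from the prediction bound.
For an identifiable parameter, it also gives the usual rate of the quasi-maximum likelihood estimator.
\end{abstract}

\noindent\textbf{Keywords:} Factor model, Nystr\"om identity, POET, quasi-likelihood, volatility prediction

\section{Introduction}

Daily volatility matrices can be recovered from noisy intraday prices by several methods, among them the multi-scale \citep{zhang2011}, pre-averaging \citep{ckp2010}, and kernel \citep{bhls2011} estimators.
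For many assets, one usually writes the volatility matrix as a low-rank matrix plus a sparse one and separates the two by principal orthogonal complement thresholding (POET) \citep{flm2013,ax2017,fk2018}.
Prediction also requires day-to-day dynamics; see \citet{tao2011}, \citet{kw2016}, and \citet{kf2019}.
In the SV-It\^o model of \citet{ksw2020}, the daily factor volatility matrices follow an autoregression.
Their SV-POET predictor fits it by quasi-maximum likelihood estimation (QMLE) and adds a POET estimate of the idiosyncratic part.
Their main result, Theorem 4.1 in that paper, gives the convergence rates of this procedure.

The established route to such a result has two substantial parts.
One is the rate of the QMLE, which is commonly obtained from a uniform law of large numbers, identification, consistency, an expansion of the score, and convergence of the Hessian.
The other is an entrywise bound for the principal orthogonal complement.
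\citet{flw2018} reduce that bound to entrywise accuracy of the leading eigenvectors, which is supplied by the $\ell_\infty$ perturbation theorem of \citet{fwz2018}.
The most economical version of the latter known to us is Theorem 4.2 of \citet{ctp2019}.
It aligns the two eigenbases by a Procrustes rotation and combines a decomposition of their difference with the $\sin\Theta$ theorem.
The arXiv text of \citet{ksw2020} omits its section of proofs, and we have not consulted a later version, so our comparison is with this route.

In this paper, we shorten both parts.
In the relative Frobenius norm, an error of size $h$ in the predicted factor volatility costs only $p^{-1/2}h$, where $p$ is the number of assets.
Now
\begin{equation}\label{amgm}
2p^{-1/2}h\le p^{-1}+h^2,
\end{equation}
and $p^{-1}$ is already dominated by the thresholding rate.
So it is enough that $h^2$, rather than $h$, has the parametric rate.
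This follows by comparing the quasi-likelihood at the estimator with its value at the truth, with no consistency proof or local expansion.
For POET, we express the \emph{true} low-rank matrix exactly through the \emph{sample} eigenvectors.
All we then need to know about these eigenvectors is that their entries are small, which can be read off the eigenvalue equation.

The individual tools are known.
The exact expression is the Nystr\"om identity \citep{ws2001,hmt2011}, and bounding eigenvector entries through the eigenvalue equation is familiar from \citet{ctp2019} and \citet{afwz2020}.
The likelihood comparison is a basic inequality in the sense of \citet{vdg2000}, and Sobolev's inequality is a standard device in quasi-likelihood analysis \citep{yoshida2011}.
The thresholding step follows \citet{bl2008}, \citet{rlz2009}, and \citet{cl2011}.
The expansion in the relative Frobenius norm follows \citet{ffl2008,flm2013}.
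Our contribution is the use of \eqref{amgm} and of the Nystr\"om identity to bypass the two substantial parts above.
No result of \citet{ksw2020} or of the POET literature is invoked.

Section \ref{sec-model} recalls the model.
Section \ref{sec-est} treats the estimation of the loadings and of the dynamics, and Section \ref{sec-pred} states the main theorem.
Section \ref{sec-conc} concludes, and Section \ref{sec-proof} contains all proofs.

\section{The SV-It\^o model}\label{sec-model}

\subsection{Notation}

We write $|x|$ for the Euclidean norm of a vector.
For a matrix $A$, the symbols $\|A\|_2$, $\|A\|_F$, and $\|A\|_{\max}$ denote the spectral, Frobenius, and entrywise maximum norms.
Further, $\|A\|_\infty$ is the largest absolute row sum and $\|A\|_{2,\infty}$ is the largest Euclidean norm of a row.
A symmetric $p$-by-$p$ matrix satisfies $p^{-1/2}\|A\|_F\le\|A\|_2\le\|A\|_\infty$.
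Its $j$th largest eigenvalue is $\lambda_j(A)$, and $\vech(A)$ lists its lower triangle.
We write $[A]_r$ for the part of its spectral decomposition that belongs to the $r$ largest eigenvalues, and $\succeq$ for the positive semi-definite order.

The number of days $n$, the average number of intraday observations $m$, and the number of assets $p$ tend to infinity.
Positive constants $c$ and $C$ do not depend on them and may vary from line to line.

\subsection{The model}

The log prices satisfy $dX_t=\mu_t\,dt+L\,df_t+du_t$.
Here $f_t$ is a factor diffusion of fixed, known dimension $r$, $u_t$ is an idiosyncratic diffusion, and the loading matrix obeys $L^\top L=pI_r$.
Let $\Sigma_t$ be the instantaneous volatility matrix of $f_t$.
The integrated volatility matrix of day $k$ is
\[
\Gamma_k=L\Psi_kL^\top+\Gamma^s,\qquad \Psi_k=\int_{k-1}^k\Sigma_t\,dt,
\]
where the idiosyncratic part $\Gamma^s\succeq0$ is the same every day.
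With $\zeta_{ij}=(\Gamma^s_{ii}\Gamma^s_{jj})^{1/2}$ and $0^0=0$, it satisfies the sparsity condition
\begin{equation}\label{sparse}
\max_{j}\sum_{i=1}^p|\Gamma^s_{ij}|^\delta\zeta_{ij}^{1-\delta}\le M\pi(p)\quad\text{a.s.},
\end{equation}
where $\delta\in[0,1)$, $M$ is bounded, and $\pi(p)\ge1$.

Let $\alpha_0,\ldots,\alpha_q$ and $\nu$ be fixed $r$-by-$r$ matrices.
Define linear maps on symmetric matrices by $\cA_jS=\alpha_jS\alpha_j^\top$ for $1\le j\le q$, and put $\cA_{q+1}=0$.
For $t=k-1+s$ with $0<s\le1$, the SV-It\^o model prescribes
\begin{equation}\label{sv}
\begin{split}
\Sigma_t={}&(1-s)\Sigma_{k-1}+s\Big(\alpha_0\alpha_0^\top+\sum_{j=1}^{q}\cA_{j+1}\Psi_{k-j}\Big)\\
&+\cA_1\int_{k-1}^t\Sigma_u\,du+(1-s)Z_tZ_t^\top,
\end{split}
\end{equation}
where $Z_t=\nu^\top(B^1_t-B^1_{k-1})$ and $B^1$ is a standard Brownian motion for the underlying filtration $(\cF_t)$.
Part (a) below is the autoregression found by \citet{ksw2020}.

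\begin{proposition}\label{prop-ar}
\begin{enumerate}
\item[(a)] There are a fixed matrix $\Omega$ and fixed linear maps $\cB_j$ such that
\begin{equation}\label{ar}
\Psi_k=\Omega+\sum_{j=1}^q\cB_j\Psi_{k-j}+\Xi_k,\qquad k>q.
\end{equation}
The $\Xi_k$ are i.i.d., centered, and have all moments, and $\Xi_k$ is independent of $\cF_{k-1}$.
\item[(b)] If $(\Psi_k)$ is stationary and $\sum_j\cB_j$ has spectral radius below one, then $(\Psi_k)$ is ergodic and has all moments.
\end{enumerate}
\end{proposition}

The hypotheses in (b) are the stationarity conditions of \citet[Sections 2.3 and 3.2]{ksw2020}.
They are in force from now on, as are \eqref{sparse} and \eqref{sv}.

\section{Parameter estimation}\label{sec-est}

\subsection{Factor loading and factor volatility matrices}

The noisy prices enter only through symmetric estimators $\hat\Gamma_k$ of $\Gamma_k$, such as those named in the Introduction.
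A bar denotes an average over $k=1,\ldots,n$.
Following \citet{tao2011}, put
\[
\hat{\mathbb S}=\frac1{np}\sum_{k=1}^n\big(\hat\Gamma_k-\bar{\hat\Gamma}\big)^2,\qquad \mathbb S_\infty=L\Psi_\infty^2L^\top,
\]
where $\Psi_\infty^2$ is the limit of $n^{-1}\sum_k(\Psi_k-\bar\Psi)^2$.
The model is normalized so that the columns of $p^{-1/2}L$ are the $r$ leading unit eigenvectors of $\mathbb S_\infty$.
Those of $\hat{\mathbb S}$ form $p^{-1/2}\hat L$, with the usual sign convention that matching columns have a nonnegative inner product.
The factor volatility matrices are estimated by $\hat\Psi_k=p^{-2}\hat L^\top\hat\Gamma_k\hat L$.

\begin{assumption}\label{as1}
For some $b\ge2$:
\begin{enumerate}
\item[(a)] $\E|\hat\Gamma_{k,ij}-\Gamma_{k,ij}|^{2b}\le Cm^{-b/2}$ for all $k,i,j$;
\item[(b)] $\E\|n^{-1}\sum_{k=1}^n(\Psi_k-\bar\Psi)^2-\Psi_\infty^2\|_F^b\le Cn^{-b/2}$;
\item[(c)] $\lambda_j(\mathbb S_\infty)-\lambda_{j+1}(\mathbb S_\infty)\ge cp$ for $j=1,\ldots,r$.
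\end{enumerate}
\end{assumption}

The next result is the part of Theorem 3.1 of \citet{ksw2020} that we need.

\begin{thm}\label{thm-load}
Let $\epsilon=n^{-1/2}+m^{-1/4}$. Under Assumption \ref{as1},
\[
\E\|\hat{\mathbb S}-\mathbb S_\infty\|_F^b\le C(p\epsilon)^b,\qquad
\E\|\hat L-L\|_F^b\le C(p^{1/2}\epsilon)^b .
\]
\end{thm}

\subsection{Quasi-maximum likelihood estimation}

Let $x_k=(1,\vech(\Psi_{k-1})^\top,\ldots,\vech(\Psi_{k-q})^\top)^\top$, and form $\hat x_k$ from the $\hat\Psi_{k-j}$ in the same way.
We arrange the $d$ autoregressive coefficients in a matrix $\theta=(\beta_0,\beta_1,\ldots,\beta_q)$ and define symmetric matrices by
\[
\vech H_k(\theta)=\theta x_k,\qquad \vech\hat H_k(\theta)=\theta\hat x_k .
\]
With $\theta_0$ the matrix of coefficients in \eqref{ar}, we have $\Psi_k=H_k(\theta_0)+\Xi_k$.
The QMLE $\hat\theta$ is a minimizer, over a fixed parameter space $\Theta$, of
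\[
\hat Q(\theta)=\frac1n\sum_{k=q+1}^n\ell\big(\hat H_k(\theta),\hat\Psi_k\big),\qquad
\ell(H,\Psi)=\log\det H+\Tr(\Psi H^{-1}).
\]

\begin{assumption}\label{as2}
~
\begin{enumerate}
\item[(a)] $\Theta$ is compact and contains $\theta_0$ in its interior;
\item[(b)] almost surely, $H_k(\theta)\succeq cI_r$ and $\hat H_k(\theta)\succeq cI_r$ for all $k$ and all $\theta\in\Theta$;
\item[(c)] $\sup_k\E\|\hat\Psi_k-\Psi_k\|_F^4\le\tau_m^4$ for a sequence $\tau_m\to0$.
\end{enumerate}
\end{assumption}

\begin{thm}\label{thm-qmle}
Let $\gamma=\tau_m+n^{-1/2}$. Under Assumption \ref{as2},
\begin{equation}\label{slow}
\|\hat H_{n+1}(\hat\theta)-H_{n+1}(\theta_0)\|_F^2=O_p(\gamma).
\end{equation}
If $\theta_0$ is identifiable, meaning that no fixed nonzero vector is almost surely orthogonal to $x_k$, then also $\|\hat\theta-\theta_0\|_F=O_p(\gamma)$.
\end{thm}

\begin{remark}
The last assertion is Theorem 3.2 of \citet{ksw2020}, where identifiability is left implicit.
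It is needed there, since for $\nu=0$ the sequence $\Psi_k$ is constant and does not determine $\theta_0$.
The main theorem uses only \eqref{slow}, so it requires no such condition.
\end{remark}

\section{Large volatility matrix prediction}\label{sec-pred}

By Proposition \ref{prop-ar}, the target of prediction is
\[
\Gamma^*=\E(\Gamma_{n+1}\mid\cF_n)=LH_{n+1}(\theta_0)L^\top+\Gamma^s .
\]
POET starts from the principal orthogonal complement $\tilde\Gamma^s=\bar{\hat\Gamma}-[\bar{\hat\Gamma}]_r$.
Given a level $\varpi_m$, it sets $\hat\Gamma^s_{ii}=\tilde\Gamma^s_{ii}\vee0$ and, for $i\ne j$,
\[
\hat\Gamma^s_{ij}=s_{ij}(\tilde\Gamma^s_{ij})\,\mathbf 1\big(|\tilde\Gamma^s_{ij}|\ge\varpi_{ij}\big),\qquad
\varpi_{ij}=\varpi_m\big(\hat\Gamma^s_{ii}\hat\Gamma^s_{jj}\big)^{1/2},
\]
where $s_{ij}=s_{ji}$ is any rule with $|s_{ij}(z)-z|\le\varpi_{ij}$.
The SV-POET predictor is
\[
\tilde\Gamma_{n+1}=\hat L\hat H_{n+1}(\hat\theta)\hat L^\top+\hat\Gamma^s .
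\]
Its error is measured in the relative Frobenius norm $\|A\|_{\Gamma^*}=p^{-1/2}\|\Gamma^{*-1/2}A\Gamma^{*-1/2}\|_F$.
Write $\Phi_n=L\bar\Psi L^\top$, so that $\bar\Gamma=\Phi_n+\Gamma^s$, and let
\[
w=\frac{\pi(p)}p+\sqrt{\frac{\log p}{nm^{1/2}+m}} .
\]

\begin{assumption}\label{as3}
~
\begin{enumerate}
\item[(a)] The matrix $U$ of the $r$ leading unit eigenvectors of $\Phi_n$ has $\|U\|_{2,\infty}^2\le C_1r/p$ a.s.;
\item[(b)] $\lambda_r(\Phi_n)\ge C_2p$, $\lambda_1(\Phi_n)\le C_3\lambda_r(\Phi_n)$, and $\Gamma^s\succeq cI_p$ a.s.;
\item[(c)] $w\to0$.
\end{enumerate}
\end{assumption}

\begin{remark}
Assumptions \ref{as1}--\ref{as3} follow from the assumptions with the same numbers in \citet{ksw2020}.
The first is unchanged, and the second omits a condition on sampling frequencies.
In the third, they require $D_\lambda\ge C_2p$ and $\lambda_1(\bar\Gamma)\le C_3D_\lambda$, where $D_\lambda=\min_{j\le r}\{\lambda_j(\Phi_n)-\lambda_{j+1}(\Phi_n)\}$.
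This is stronger than our condition on $\Phi_n$, because $D_\lambda\le\lambda_r(\Phi_n)$ and $\lambda_1(\Phi_n)\le\lambda_1(\bar\Gamma)$.
They also require $\pi(p)/p^{1/2}\to0$ where we need $\pi(p)/p\to0$.
\end{remark}

\begin{thm}\label{thm-main}
Suppose that Assumptions \ref{as1}--\ref{as3} hold and that
\begin{equation}\label{conc}
\Pr\bigg\{\|\bar{\hat\Gamma}-\bar\Gamma\|_{\max}\ge C\sqrt{\frac{\log p}{nm^{1/2}+m}}\bigg\}\le p^{-1}.
\end{equation}
Let $\varpi_m=C_\varpi w$ with a sufficiently large constant $C_\varpi$. Then
\begin{align}
\|\hat\Gamma^s-\Gamma^s\|_2&=O_p\big(\pi(p)\varpi_m^{1-\delta}\big),\label{r1}\\
\max_{i,j}|\hat\Gamma^s_{ij}-\Gamma^s_{ij}|/\zeta_{ij}&=O_p(\varpi_m),\label{r2}\\
\|\tilde\Gamma_{n+1}-\Gamma^*\|_{\Gamma^*}&=O_p\big(\tau_m+n^{-1/2}+m^{-1/4}\notag\\
&\qquad\quad+p^{1/2}(n^{-1}+m^{-1/2})+\pi(p)\varpi_m^{1-\delta}\big).\label{r3}
\end{align}
For bounded idiosyncratic variances, \eqref{r2} is the statement $\|\hat\Gamma^s-\Gamma^s\|_{\max}=O_p(\varpi_m)$.
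\end{thm}

\begin{remark}
The bound \eqref{r1} is that of \citet{ksw2020}, and \eqref{r3} is theirs without the term $p^{1/2}\tau_m^2$.
Neither requires bounded variances.
They state \eqref{r2} in the unweighted max norm.
Bounded volatility appears in their discussion of \eqref{conc}, but not among the listed conditions, and the unweighted bound does not follow from the listed conditions alone.
To see this, take $r=q=1$, $L=(1,\ldots,1)^\top$, $\hat\Gamma_k=\Gamma_k$, $\delta=0$, and $\pi(p)=\log p$.
Let $\Gamma^s$ be the identity except that $\Gamma^s_{11}=\Gamma^s_{22}=\pi(p)$ and $\Gamma^s_{12}=\Gamma^s_{21}=\pi(p)\varpi_m/8$.
The conditions allow this choice.
Section \ref{sec-mainproof} shows that an entry is retained only if $|\Gamma^s_{ij}|\ge\varpi_m\zeta_{ij}/4$.
Hence $\hat\Gamma^s_{12}=0$, and the error $\pi(p)\varpi_m/8$ is not $O(\varpi_m)$.
\end{remark}

\section{Conclusion}\label{sec-conc}

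We have derived the SV-POET rates without local asymptotics for the QMLE and without entrywise eigenvector perturbation theory.
Apart from elementary inequalities, the proofs use Weyl's inequality, the Davis--Kahan theorem (for the loadings only), the ergodic theorem, and Sobolev's inequality.
The argument for the idiosyncratic part is deterministic, so it applies to POET with any entrywise accurate input matrix.

\section{Proofs}\label{sec-proof}

\subsection{Proof of Proposition \ref{prop-ar}}

(a) Taking $s=1$ in \eqref{sv} on day $k-1$ gives $\Sigma_{k-1}=\alpha_0\alpha_0^\top+\sum_{j=1}^q\cA_j\Psi_{k-j}$.
Substitute this into \eqref{sv} on day $k$, which is a linear differential equation for $s\mapsto\int_{k-1}^{k-1+s}\Sigma_u\,du$.
Variation of constants gives
\[
\Psi_k=\int_0^1e^{(1-s)\cA_1}\Big[\alpha_0\alpha_0^\top+\sum_{j=1}^q\{(1-s)\cA_j+s\cA_{j+1}\}\Psi_{k-j}+(1-s)Z_tZ_t^\top\Big]ds,
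\]
where $t=k-1+s$.
This is \eqref{ar}, with
\[
\cB_j=\int_0^1e^{(1-s)\cA_1}\{(1-s)\cA_j+s\cA_{j+1}\}\,ds
\]
and with $\Xi_k$ the centered contribution of $Z_tZ_t^\top$.
Since $\Xi_k$ is a fixed quadratic functional of the Brownian increments of day $k$, it has the stated properties.

(b) Let $\cC_l$ be the sum of all products $\cB_{j_1}\cdots\cB_{j_i}$ with $j_1+\cdots+j_i=l$, and let $\cC_0$ be the identity.
The maps $\cA_j$ preserve positive semi-definiteness, and hence so do $\cB_j$ and $\cC_l$.
Therefore $\|\cC_lS\|_2\le\|S\|_2\Tr(\cC_lI_r)$, while
\[
\sum_{l\ge0}\Tr(\cC_lI_r)=\sum_{i\ge0}\Tr\Big\{\Big(\sum_j\cB_j\Big)^iI_r\Big\}<\infty .
\]
When \eqref{ar} is iterated, the contribution of the initial values thus tends to zero.
By stationarity, $(\Psi_k)$ has the law of the moving average $\sum_{l\ge0}\cC_l(\Omega+\Xi_{k-l})$ of a two-sided i.i.d.\ sequence.
This process is ergodic, and it has all moments by Minkowski's inequality. \qed

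\subsection{Proof of Theorem \ref{thm-load}}

Consider the $p$-by-$np$ matrix $T=(np^2)^{-1/2}(\Gamma_1-\bar\Gamma,\ldots,\Gamma_n-\bar\Gamma)$, and form $\hat T$ from the $\hat\Gamma_k$ in the same way.
Then
\[
\hat T\hat T^\top=p^{-1}\hat{\mathbb S},\qquad
TT^\top=p^{-1}L\Big\{\frac1n\sum_{k=1}^n(\Psi_k-\bar\Psi)^2\Big\}L^\top .
\]
Centering reduces a sum of squares, so
\[
\|T\|_F^2\le\frac1n\sum_k\|\Psi_k\|_F^2,\qquad
\|\hat T-T\|_F^2\le\frac1{np^2}\sum_{k,i,j}(\hat\Gamma_{k,ij}-\Gamma_{k,ij})^2 .
\]
By Jensen's inequality, $\E\|T\|_F^{2b}\le C$ and $\E\|\hat T-T\|_F^{2b}\le Cm^{-b/2}$.
Since
\[
\|\hat T\hat T^\top-TT^\top\|_F\le\|\hat T-T\|_F\big(2\|T\|_F+\|\hat T-T\|_F\big),
\]
the first bound follows from the Cauchy--Schwarz inequality and Assumption \ref{as1}(b).

We use the Davis--Kahan theorem in the following form \citep[Corollary 1]{yws2015}.
If $v$ and $\hat v$ are unit eigenvectors for the $j$th eigenvalues of symmetric matrices $A$ and $\hat A$, and $v^\top\hat v\ge0$, then
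\[
|\hat v-v|\le2^{3/2}\|\hat A-A\|_2\big/\min_{i\ne j}|\lambda_i(A)-\lambda_j(A)| .
\]
With Assumption \ref{as1}(c), it gives $p^{-1/2}\|\hat L-L\|_F\le Cp^{-1}\|\hat{\mathbb S}-\mathbb S_\infty\|_F$, and hence the second bound. \qed

\subsection{Proof of Theorem \ref{thm-qmle}}

Sums over $k$ run from $q+1$ to $n$.
By linearity, Assumption \ref{as2}(b) extends to the convex hull $\cK$ of $\Theta$.
On $\cK$ write $\hat Q=Q_0+R_1+R_2$, where
\begin{gather*}
Q_0(\theta)=\frac1n\sum_k\ell\big(H_k(\theta),H_k(\theta_0)\big),\qquad
R_1(\theta)=\frac1n\sum_k\Tr\{\Xi_kH_k(\theta)^{-1}\},\\
R_2(\theta)=\frac1n\sum_k\big\{\ell\big(\hat H_k(\theta),\hat\Psi_k\big)-\ell\big(H_k(\theta),\Psi_k\big)\big\}.
\end{gather*}
We show that $R_1+R_2$ has Lipschitz constant $O_p(\gamma)$ and that $Q_0$ grows quadratically.

\medskip\noindent\emph{The martingale term.}
The set $\cK\subset\mathbb R^d$ is compact and convex with nonempty interior.
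So Sobolev's inequality \citep[Theorem 4.12]{af2003} gives, for every $f$ smooth near $\cK$,
\[
\sup_\cK|\nabla f|^2\le C\sum_{|a|\le d+1}\int_\cK(\partial^af)^2\,d\theta,
\]
where the sum is over partial derivatives of order $|a|\le d+1$.
For fixed $\theta$, the summands of $\partial^aR_1(\theta)$ are martingale differences bounded by $C\|\Xi_k\|_F|x_k|^{|a|}$.
Hence $\E\{\partial^aR_1(\theta)\}^2\le C/n$, and integration over $\cK$ gives $\E\sup_\cK|\nabla R_1|^2\le C/n$.

\medskip\noindent\emph{The plug-in term.}
The gradient of $\ell$ in $H$ is $g(H,\Psi)=H^{-1}-H^{-1}\Psi H^{-1}$.
Inversion is bounded and Lipschitz on $\{H\succeq cI_r\}$.
On this set, therefore, $\|g(H,\Psi)\|_F\le C(1+\|\Psi\|_F)$ and
\[
\|g(\hat H,\hat\Psi)-g(H,\Psi)\|_F\le C(1+\|\Psi\|_F)\big(\|\hat H-H\|_F+\|\hat\Psi-\Psi\|_F\big).
\]
With $\eta_k=\sum_{j=0}^q\|\hat\Psi_{k-j}-\Psi_{k-j}\|_F$, the chain rule yields
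\[
\sup_\cK|\nabla R_2|\le\frac Cn\sum_k(1+\|\Psi_k\|_F)(|x_k|+\eta_k)\,\eta_k .
\]
The right side has expectation $O(\tau_m)$ by the Cauchy--Schwarz inequality, Assumption \ref{as2}(c), and Proposition \ref{prop-ar}(b).

\medskip\noindent\emph{The basic inequality.}
For positive definite $A$ and $H$, the difference $\ell(H,A)-\ell(A,A)$ is the remainder at $A$ of the first-order Taylor expansion of $-\log\det$ about $H$.
So, for some $S$ on the segment between them,
\[
\ell(H,A)-\ell(A,A)=\tfrac12\|S^{-1/2}(H-A)S^{-1/2}\|_F^2\ge\frac{\|H-A\|_F^2}{2\|S\|_2^2}.
\]
Take $A=H_k(\theta_0)$ and $H=H_k(\hat\theta)$, so that $\|S\|_2\le C|x_k|$.
Put $\Delta=\hat\theta-\theta_0$ and $G_n=n^{-1}\sum_kx_kx_k^\top/|x_k|^2$.
Since $\hat Q(\hat\theta)\le\hat Q(\theta_0)$,
\[
c\Tr(\Delta G_n\Delta^\top)\le Q_0(\hat\theta)-Q_0(\theta_0)
\le\sup_\cK|\nabla(R_1+R_2)|\,\|\Delta\|_F=O_p(\gamma)\|\Delta\|_F .
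\]

Let $P$ be the orthogonal projection onto the range of $G=\E(x_kx_k^\top/|x_k|^2)$.
Then $Px_k=x_k$ a.s., because $\E\{|(I-P)x_k|^2/|x_k|^2\}=\Tr\{(I-P)G\}=0$.
By the ergodic theorem, $G_n=PG_nP\to G$ a.s., so $G_n\succeq cP$ with probability tending to one.
Therefore
\begin{equation}\label{basic}
\|\Delta P\|_F^2\le O_p(\gamma)\|\Delta\|_F .
\end{equation}
As $\Theta$ is bounded, $\|\Delta P\|_F=O_p(\gamma^{1/2})$, and
\[
\vech\{\hat H_{n+1}(\hat\theta)-H_{n+1}(\theta_0)\}
=\hat\theta(\hat x_{n+1}-x_{n+1})+\Delta Px_{n+1}=O_p(\tau_m+\gamma^{1/2}).
\]
This proves \eqref{slow}.
If $\theta_0$ is identifiable, then $P=I$, and \eqref{basic} gives $\|\Delta\|_F=O_p(\gamma)$. \qed

\subsection{Proof of Theorem \ref{thm-main}}\label{sec-mainproof}

We begin with a deterministic lemma.
A bound of this order can also be deduced from the eigenvector theorems of \citet{fwz2018} or \citet{ctp2019}; here it is proved directly.

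\begin{lemma}\label{lem}
Let $\Phi\succeq0$ be a $p$-by-$p$ matrix of rank $r$ with $\|\Phi\|_{\max}\le\kappa\lambda_r(\Phi)/p$.
If $N$ is symmetric and $\|N\|_\infty\le\lambda_r(\Phi)/4$, then
\[
\big\|[\Phi+N]_r-\Phi\big\|_{\max}\le10\kappa^2\|N\|_\infty/p .
\]
\end{lemma}

\begin{proof}
Rescale so that $\lambda_r(\Phi)=1$, and let $\rho=\|N\|_\infty\le1/4$ and $a=\kappa p^{-1/2}$.
Write $[\Phi+N]_r=V\Lambda V^\top$ with $V^\top V=I_r$ and $\Lambda$ diagonal.
Set $A=\Phi V$, $B=NV$, and $K=V^\top\Phi V$, so that
\[
V\Lambda=A+B,\qquad \Lambda-K=V^\top NV .
\]
Weyl's inequality gives $\Lambda\succeq\frac34I_r$.
Hence $K\succeq\frac12I_r$ and $\|\Lambda^{-1}-K^{-1}\|_2\le\frac83\rho$.
We have $\|A\|_{2,\infty}\le\|\Phi\|_{2,\infty}\le a$ and $\|B\|_{2,\infty}\le\rho\|V\|_{2,\infty}$.
So $V\Lambda=A+B$ implies $\frac34\|V\|_{2,\infty}\le a+\frac14\|V\|_{2,\infty}$, and therefore
\[
\|V\|_{2,\infty}\le2a,\qquad\|B\|_{2,\infty}\le2\rho a .
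\]

Next write $\Phi=FF^\top$, where $F$ has $r$ columns.
The square matrix $J=F^\top V$ is invertible because $J^\top J=K$.
This gives the Nystr\"om identity $AK^{-1}A^\top=FJ(J^\top J)^{-1}J^\top F^\top=\Phi$.
Consequently,
\[
V\Lambda V^\top-\Phi=BV^\top+A\Lambda^{-1}B^\top+A(\Lambda^{-1}-K^{-1})A^\top .
\]
By the row bounds, the entries of the three terms are at most $4\rho a^2$, $\frac83\rho a^2$, and $\frac83\rho a^2$ in absolute value.
\end{proof}

\noindent\emph{The idiosyncratic part.}
Work outside the exceptional event in \eqref{conc}, and let $N=\Gamma^s+(\bar{\hat\Gamma}-\bar\Gamma)$, so that $\bar{\hat\Gamma}=\Phi_n+N$.
Since $|\Gamma^s_{ij}|\le\zeta_{ij}$, condition \eqref{sparse} gives $\|\Gamma^s\|_\infty\le M\pi(p)$.
Thus $\|N\|_\infty\le Cpw$, which is eventually below $\lambda_r(\Phi_n)/4$.
Also $\|\Phi_n\|_{\max}\le\lambda_1(\Phi_n)\|U\|_{2,\infty}^2$, so Lemma \ref{lem} applies with $\kappa=C_1C_3r$.
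It gives
\[
\|\tilde\Gamma^s-\Gamma^s\|_{\max}\le\|\bar{\hat\Gamma}-\bar\Gamma\|_{\max}+\big\|[\Phi_n+N]_r-\Phi_n\big\|_{\max}\le Cw .
\]

Because $\zeta_{ij}\ge c$, any large enough $C_\varpi\ge1$ ensures $|\tilde\Gamma^s_{ij}-\Gamma^s_{ij}|\le\varpi_m\zeta_{ij}/4$ for all $i,j$.
Eventually $\varpi_m\le1$.
Then $\tilde\Gamma^s_{ii}/\Gamma^s_{ii}\in[\frac12,2]$, and so for $i\neq j$,
\[
\varpi_m\zeta_{ij}/2\le\varpi_{ij}\le2\varpi_m\zeta_{ij},\qquad
|\tilde\Gamma^s_{ij}-\Gamma^s_{ij}|\le\varpi_{ij}/2 .
\]
If the entry $(i,j)$ is discarded, its error is $|\Gamma^s_{ij}|\le3\varpi_{ij}/2$.
If it is retained, then $|\Gamma^s_{ij}|\ge\varpi_{ij}/2$ and its error is at most $3\varpi_{ij}/2$.
A diagonal entry has error at most $\varpi_m\Gamma^s_{ii}/4$.
In every case,
\[
|\hat\Gamma^s_{ij}-\Gamma^s_{ij}|\le3\min\big(|\Gamma^s_{ij}|,\varpi_m\zeta_{ij}\big)
\le3\varpi_m^{1-\delta}|\Gamma^s_{ij}|^\delta\zeta_{ij}^{1-\delta}.
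\]
The first inequality proves \eqref{r2}.
Summing the second along a row gives $\|\hat\Gamma^s-\Gamma^s\|_\infty\le3M\pi(p)\varpi_m^{1-\delta}$, which proves \eqref{r1}.

\medskip\noindent\emph{The predictor.}
Write $H=H_{n+1}(\theta_0)$, $\hat H=\hat H_{n+1}(\hat\theta)$, and $D=\hat L-L$. Then
\[
\tilde\Gamma_{n+1}-\Gamma^*=L(\hat H-H)L^\top+D\hat HL^\top+L\hat HD^\top+D\hat HD^\top+(\hat\Gamma^s-\Gamma^s).
\]
Assumptions \ref{as2}(b) and \ref{as3}(b) give $\Gamma^*\succeq c(LL^\top+I_p)$.
Hence $\|\Gamma^{*-1/2}L\|_2\le C$ and $\|\Gamma^{*-1/2}\|_2\le C$, and so
\[
\|\tilde\Gamma_{n+1}-\Gamma^*\|_{\Gamma^*}
\le Cp^{-1/2}\|\hat H-H\|_F+Cp^{-1/2}\|\hat H\|_2\big(\|D\|_F+\|D\|_F^2\big)+C\|\hat\Gamma^s-\Gamma^s\|_2 .
\]
The last term is bounded by \eqref{r1}.
Since $\|\hat H\|_2\le C|\hat x_{n+1}|=O_p(1)$, Theorem \ref{thm-load} shows that the middle term is $O_p(\epsilon+p^{1/2}\epsilon^2)$.
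For the first term, \eqref{amgm} and \eqref{slow} give
\[
2p^{-1/2}\|\hat H-H\|_F\le p^{-1}+\|\hat H-H\|_F^2=p^{-1}+O_p(\tau_m+n^{-1/2}).
\]
Finally, $p^{-1}\le\varpi_m\le\pi(p)\varpi_m^{1-\delta}$, and \eqref{r3} follows. \qed

\end{document}
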